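# Loss of separation under bounded controls in a tumor growth model with hyperbolic relaxation, and a sharp criterion in the ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a three-dimensional viscous Cahn–Hilliard model for tumor growth with a hyperbolic relaxation of the chemical potential and a singular potential $F$. The initial data are regular and separated from the pure phases, and the drug is assumed to act on all mixed states. If $F'$ blows up at most logarithmically, then in every smooth bounded domain, and within any prescribed time, some bounded nonnegative drug control drives the phase variable to a pure phase. In a ball we prove the converse: all bounded controls produce separated states if and only if $F'$ is not logarithmically bounded at either pure phase. The first result comes from a caustic created by the boundary. The second rests on an endpoint estimate, from bounded sources to exponentially integrable solutions, for the Neumann wave equation in the ball.

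## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain whose boundary $\Gamma$ is of class $C^\infty$, and let $T>0$. We write $Q_t:=\Omega\times(0,t)$ and $Q:=Q_T$, and denote the outward normal derivative by $\partial_{\mathbf n}$. Our subject is the state system

$$\alpha\partial_{tt}\mu+\partial_t\varphi-\Delta\mu=P(\varphi)(\sigma+\chi(1-\varphi)-\mu)-h(\varphi)u_1\quad\text{in }Q,\tag{1.1}$$

$$\tau\partial_t\varphi-\Delta\varphi+F'(\varphi)=\mu+\chi\sigma\quad\text{in }Q,\tag{1.2}$$

$$\partial_t\sigma-\Delta\sigma=-\chi\Delta\varphi-P(\varphi)(\sigma+\chi(1-\varphi)-\mu)+u_2\quad\text{in }Q,\tag{1.3}$$

$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\sigma=0\quad\text{on }\Gamma\times(0,T),\tag{1.4}$$

$$(\mu,\partial_t\mu,\varphi,\sigma)(0)=(\mu_0,\mu_0',\varphi_0,\sigma_0)\quad\text{in }\Omega.\tag{1.5}$$

It was introduced by Colli, Rocca and Sprekels [2], who combined the tumor model of [7] with the hyperbolic relaxation of [5]. Here $\varphi$ is the phase variable, $\mu$ its chemical potential, and $\sigma$ a nutrient concentration. The control $u_1$ is a cytotoxic drug with efficacy $h$, the control $u_2$ supplies nutrient, and $P$ describes proliferation. The derivative of the double-well potential $F$ blows up at two pure phases $r_-<0<r_+$. The main example, with $r_\pm=\pm1$, is

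$$F_{\log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-k_1r^2,\qquad k_1>1.$$

A state is called *separated* if $\varphi(\overline Q)$ is a compact subset of $(r_-,r_+)$. The optimal control theory of [3] is built on this property, which was proved in [2] for bounded $u_1$ that also belong to $L^2(0,T;H^1(\Omega))$. Pointwise dose constraints give no such regularity. For this reason, [3] admits only three special classes of controls when $F$ is singular. It is also one of the reasons why the drug is a fixed datum in [4]. We therefore ask:

**(SP)** For which singular potentials does every bounded control produce a separated state?

The answer involves the numbers

$$\ell_\pm:=\limsup_{s\searrow0}\frac{|F'(r_\pm\mp s)|}{\ln(1/s)}\in[0,+\infty],$$

which equal $1$ for $F_{\log}$. Under the assumptions (A1)–(A4) below, and for $h>0$ on $(r_-,r_+)$, we prove the following.

* If $\ell_+<\infty$, then for every $\Omega$ and $T$ some bounded $u_1\ge0$ makes $\varphi$ attain $r_+$ at an interior point, after the drug has been switched off. The set of contact times can have Hausdorff dimension arbitrarily close to one. The same holds for $r_-$ if $\ell_-<\infty$ (Theorem 3.2).
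* If $\Omega$ is a ball, then the potentials sought in (SP) are exactly those with $\ell_+=\ell_-=\infty$. For them, separation is uniform on bounded sets of controls (Corollary 4.4), and the control theory of [3] holds with plain box constraints (Theorem 5.1).
* If $\Omega$ is a ball and $F=F_{\log}$, then every $u_1\in C^0(\overline Q)$ and every sufficiently small $u_1\in L^\infty(Q)$ gives a separated state (Theorem 4.3).

The failure of separation is caused by the boundary. In $\mathbb R^3$ or on a flat torus, Kirchhoff's formula shows that a bounded source generates a bounded wave. In $\Omega$, a wave can cross a caustic and then be refocused by the wall. The crossing replaces its profile by the Hilbert transform, so that a jump of the dose becomes a logarithmic singularity of $\mu$. This is just strong enough to overcome a logarithmic $F'$.

For the parabolic Cahn–Hilliard equation, Miranville and Zelik [12] proved separation for the logarithmic potential in the viscous case and in two dimensions, and for sufficiently strong power singularities in three dimensions. From [12] and [6] we take the use of exponential test functions. The Hilbert transformation of pulses at caustics is classical in acoustics and seismology; see, e.g., [1].

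Sharp $L^p$ estimates for waves without boundary are due to Peral [15], Miyachi [13], and Seeger, Sogge and Stein [16], whose decomposition into thin frequency sectors we adapt. Inside a convex domain, a ray may be reflected arbitrarily often in bounded time. Dispersive estimates in that situation were obtained in [9, 10] and, for the Neumann condition, in [11]. As in [9], we pass from eigenfunctions to reflected waves by Poisson summation. We need, however, an $L^1$ bound for the frequency-localized kernel that is uniform in the frequency, and we are not aware of such a bound in the literature.

Section 2 fixes the assumptions and isolates the wave generated by the drug. Section 3 constructs the controls that destroy separation. Section 4 contains the endpoint estimate and the criterion in the ball, and Section 5 draws the consequences for optimal control.

The letters $c,C$ denote positive constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. We will use the Agmon and Gagliardo–Nirenberg inequalities

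$$\|v\|_\infty\lesssim\|v\|_{H^1}^{1/2}\|v\|_{H^2}^{1/2}\lesssim\|v\|_2^{1/4}\|v\|_{H^2}^{3/4},\qquad\|\nabla v\|_4^2\lesssim\|v\|_\infty\|v\|_{H^2}.\tag{1.6}$$

## 2 General setting and the state system

Put $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$. The following assumptions, which are those of [3] for singular potentials, remain in force throughout.

**(A1)** $\alpha,\tau,\chi>0$.

**(A2)** $F=F_1+F_2$, where $F_2\in C^3(\mathbb R)$ and $F_2'$ is Lipschitz continuous. The function $F_1:\mathbb R\to[0,+\infty]$ is convex and lower semicontinuous, with $F_1(0)=0$. For some finite $r_-<0<r_+$, we have $F_1\in C^3(r_-,r_+)$ and $F_1'(r)\to\pm\infty$ as $r\to r_\pm$.

**(A3)** $P,h\in C^2(\mathbb R)$ are nonnegative and bounded, with bounded first and second derivatives.

**(A4)** $\mu_0,\varphi_0\in W$, $\mu_0'\in V$, $\sigma_0\in V\cap L^\infty(\Omega)$, and $r_-<\varphi_0<r_+$ on $\overline\Omega$.

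The numbers $\ell_\pm$ do not change if $F$ is replaced by $F_1$. We quote well-posedness from [2, Thm. 2.2], in the form of [3, Thm. 2.2].

**Theorem 2.1.** *For every $(u_1,u_2)\in L^\infty(Q)\times L^2(Q)$, the system (1.1)–(1.5), with (1.1) in variational form, has a unique solution such that*

$$\mu\in H^2(0,T;V^*)\cap W^{1,\infty}(0,T;H)\cap L^\infty(0,T;V),\qquad\sigma\in H^1(0,T;H)\cap L^2(0,T;W),$$

$$\varphi\in W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W)\cap C^0(\overline Q),$$

*$r_-<\varphi<r_+$ a.e., and $F_1'(\varphi)\in L^\infty(0,T;H)$. On bounded sets of controls, $(u_1,u_2)\mapsto\varphi$ is Lipschitz continuous from $L^2(Q)^2$ into $L^\infty(0,T;H)$.*

For $f\in L^2(Q)$, let $\mathcal Wf$ be the solution to

$$\alpha\partial_{tt}w-\Delta w=f,\qquad\partial_{\mathbf n}w=0,\qquad w(0)=\partial_tw(0)=0.$$

Expansion in Neumann eigenfunctions gives

$$\|\mathcal Wf\|_{L^\infty(0,T;V)}\lesssim\|f\|_{L^2(Q)},\qquad\|\mathcal Wf\|_{L^\infty(Q)}\lesssim\|\mathcal Wf\|_{L^\infty(0,T;W)}\lesssim\|f\|_{L^2(0,T;V)}.\tag{2.1}$$

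We rewrite (1.2) as

$$\tau\partial_t\varphi-\Delta\varphi+F_1'(\varphi)=G:=\mu+\chi\sigma-F_2'(\varphi).\tag{2.2}$$

The next lemma shows that $G$ differs from the wave generated by the drug by a bounded function. The size of the bound will matter in Section 3.

**Lemma 2.2.** *Let $u_1\in L^\infty(Q)$, $\|u_2\|_{L^\infty(0,T;H)}\le R$, and $E:=1+\|h(\varphi)u_1\|_{L^2(Q)}$. Then*

$$\|\varphi\|_{W^{1,\infty}(0,T;H)\cap L^\infty(0,T;W)}\le CE,\qquad\|G+\mathcal W[h(\varphi)u_1]\|_{L^\infty(Q)}\le CE^{5/4},$$

*where $C$ depends on $R$ and the data, but not on $u_1$ or $h$.*

*Proof.* We add the energy identity for the wave equation (1.1), the identity $\frac{d}{dt}\|\mu\|_2^2=2\int_\Omega\mu\,\partial_t\mu$, equation (2.2) tested by $\partial_t\varphi$, and (1.3) tested by $\sigma$. Since $\varphi$ and $P$ are bounded and $F_1\ge0$, the inequalities of Young and Gronwall yield

$$\|\mu\|_{W^{1,\infty}(0,T;H)\cap L^\infty(0,T;V)}+\|\varphi\|_{H^1(0,T;H)\cap L^\infty(0,T;V)}+\|\sigma\|_{L^\infty(0,T;H)}\le CE.$$

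As $F_1'$ is monotone, (2.2) implies

$$\|\Delta\varphi\|_2\le\|G-\tau\partial_t\varphi\|_2\quad\text{a.e. in }(0,T).\tag{2.3}$$

Thus the right-hand side of (1.3) is bounded by $CE$ in $L^2(Q)$. It follows that $\|\sigma\|_{H^1(0,T;H)\cap L^\infty(0,T;V)}\le CE$, and hence $\|G\|_{H^1(0,T;H)}\le CE$. Taking time differences in (2.2) and using monotonicity again, we obtain

$$\|\partial_t\varphi\|_{L^\infty(0,T;H)\cap L^2(0,T;V)}\lesssim\|G\|_{H^1(0,T;H)}+\|\Delta\varphi_0-F_1'(\varphi_0)\|_2\le CE.$$

With (2.3), this proves the first assertion. The right-hand side of (1.3) is now bounded by $CE$ in $L^\infty(0,T;H)$. The $L^2\to L^\infty$ bound $Ct^{-3/4}$ for the heat semigroup then gives $\|\sigma\|_{L^\infty(Q)}\le CE$.

The function $y:=\mu+\mathcal W[h(\varphi)u_1]$ solves the Neumann wave equation with initial data $(\mu_0,\mu_0')\in W\times V$ and source

$$f_0:=-\partial_t\varphi+P(\varphi)(\sigma+\chi(1-\varphi)-\mu).$$

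By (1.6), $\|\nabla\varphi(t)\|_4\le CE^{1/2}$. Since $V\subset L^4(\Omega)$, we find that $\|f_0\|_{L^2(Q)}\le CE$ and $\|f_0\|_{L^2(0,T;V)}\le CE^{3/2}$. Hence $\|y(t)\|_V\le CE$ and $\|y(t)\|_W\le CE^{3/2}$, and (1.6) gives $|y|\le CE^{5/4}$. ∎

## 3 The case of logarithmic potentials

In this section, $\Omega$ and $T$ are arbitrary. The Hilbert transform

$$\mathcal Hg(z):=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{g(s)}{z-s}\,ds$$

is the Fourier multiplier $-i\operatorname{sign}\lambda$.

### 3.1 A wave that crosses a caustic

**Theorem 3.1.** *There exist $x_0\in\Omega$, times $0<t_1<t_0<T$, a neighborhood $\mathcal N\subset Q$ of $(x_0,t_0)$, a real function $\psi\in C^\infty(\overline\Omega)$, and nonnegative functions $a\in C_c^\infty(Q_{t_1})$ and $b\in C^\infty(\mathbb S^2)$, $b\not\equiv0$, with the following property. For every real $g\in L^2(\mathbb R)$, the function*

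$$w:=\mathcal W\Big[a(x,t)\,g\Big(\psi(x)-\frac{t-t_0}{\sqrt\alpha}\Big)\Big]$$

*satisfies $|w|\le C\|g\|_2$ a.e. in $Q_{t_1}$, and*

$$\Big|w(x,t)-\int_{\mathbb S^2}b(\omega)\,\mathcal Hg\Big(\omega\cdot(x-x_0)-\frac{t-t_0}{\sqrt\alpha}\Big)d\omega\Big|\le C\|g\|_2\quad\text{a.e. in }\mathcal N.\tag{3.1}$$

*Proof.* After rescaling time, we may assume $\alpha=1$. We write $\Box:=\partial_{tt}-\Delta$.

**Step 1: a reflected ray.** Choose a point of $\Gamma$ at which an enclosing sphere touches $\Gamma$. In suitable coordinates this point is $0$, we have $\overline\Omega\subset\{x_3\ge0\}$, and near $0$ the domain is given by

$$x_3>\tfrac12(\kappa_1x_1^2+\kappa_2x_2^2)+O(|x_1|^3+|x_2|^3),\qquad\kappa_1,\kappa_2>0.$$

For $\theta>0$, set

$$\omega_\pm:=(\cos\theta,0,\pm\sin\theta),\qquad d:=\frac{\sin\theta}{\kappa_1},\qquad\frac1{d'}:=\frac1d-2\kappa_2\sin\theta,\qquad x_0:=d\,\omega_+.$$

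For $0<s\le3d/2$, the points $s\omega_+$ and $-s\omega_-$ have height $\kappa_1ds\ge\frac23\kappa_1s^2$. They therefore lie in $\Omega$ if $\theta$ is small, while $-s\omega_+$ and $s\omega_-$ lie outside $\overline\Omega$. Fix such a $\theta$, with $d'>0$ and $4d<T$. Let $t_0:=3d$ and $t_1:=3d/4$. For the rest of the proof we write $t$ for $t-t_0$.

Put $\psi_+(x):=-|x-x_0|$, so that $\nabla\psi_+(0)=\omega_+$. Near $0$, let $\psi_-$ solve the noncharacteristic problem

$$|\nabla\psi_-|=1,\qquad\psi_-=\psi_+\text{ on }\Gamma,\qquad\nabla\psi_-(0)=\omega_-.$$

Then $\partial_{\mathbf n}\psi_-=-\partial_{\mathbf n}\psi_+\ne0$ on $\Gamma$ near $0$. Differentiating $\psi_-=\psi_+$ twice along $\Gamma$ gives

$$\big(\partial_{ij}\psi_-(0)\big)_{i,j\le2}=-\frac1d\operatorname{diag}(\sin^2\theta,1)+2\sin\theta\operatorname{diag}(\kappa_1,\kappa_2)=\operatorname{diag}\Big(\frac{\sin^2\theta}d,-\frac1{d'}\Big).$$

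Moreover, $D^2\psi_-(0)\omega_-=0$. Hence the restriction $\widetilde\psi$ of $\psi_-$ to the plane $\omega_-^\perp$ has at $0$ the Hessian $\operatorname{diag}(1/d,-1/d')$, in the basis $(\sin\theta,0,\cos\theta)$, $(0,1,0)$.

Define the local Legendre transform $L$ by $L(\nabla\widetilde\psi(y))=y\cdot\nabla\widetilde\psi(y)-\widetilde\psi(y)$. It satisfies $L(0)=d$, $\nabla L(0)=0$ and $D^2L(0)=\operatorname{diag}(d,-d')$. For $x\in\mathbb R^3$ and $\omega\in\mathbb S^2$ near $\omega_+$ or $\omega_-$, respectively, set

$$S_+(x,\omega):=\omega\cdot(x-x_0),\qquad S_-(x,\omega):=\omega\cdot x-L(\xi),$$

where $\xi$ is the projection of $\omega$ onto $\omega_-^\perp$. The direction $\omega_\pm$ is a critical point of $S_\pm(s\omega_\pm,\cdot)$ with critical value $s-d$, and

$$D^2_\omega S_+(0,\omega_+)=d\,\mathrm{Id},\qquad D^2_\omega S_-(s\omega_-,\omega_-)=\operatorname{diag}(-s-d,\;d'-s).\tag{3.2}$$

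At $x=0$, the signatures are thus $2$ for $S_+$ and $0$ for $S_-$. On the segment $\{s\omega_-:-3d/2\le s\le-5d/4\}$, the signature for $S_-$ is $2$. The change occurs at the caustic $s=-d$.

For $x$ near $0$, let $\omega^\pm(x)$ be the unique critical point of $S_\pm(x,\cdot)$ near $\omega_\pm$. The critical value is $\psi_\pm(x)$. For $S_-$, this holds because the critical value has gradient $\omega^-(x)$, so solves the eikonal equation, and equals $\widetilde\psi$ on $\omega_-^\perp$. The kernel $\mathbb R\omega_\pm$ of $D^2\psi_\pm(0)$ is transversal to $\Gamma$. Hence the maps $\omega^\pm=\nabla\psi_\pm$ restrict to local diffeomorphisms from $\Gamma$ to $\mathbb S^2$.

Near the segment just mentioned, we define $\omega^-(x)$ in the same way and call the critical value $\psi(x)$. We extend $\psi$ smoothly to $\overline\Omega$.

**Step 2: the boundary condition.** For $\lambda\ge1$, consider

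$$U_\pm(x,t):=\int_{\mathbb S^2}B_\pm\big(\omega,S_\pm(x,\omega)-t\big)\,e^{i\lambda(S_\pm(x,\omega)-t)}\,d\omega,$$

with smooth amplitudes $B_\pm(\omega,z)$ supported near $(\omega_\pm,0)$. These are superpositions of plane waves, so $\Box U_\pm=0$.

Let $J:=[-5d/2,d/4]$. The equations $\nabla_\omega S_\pm=0$, $S_\pm-t=z$ form a nonsingular linear system for $x$. For $(\omega,z)=(\omega_\pm,0)$, its solution is $x=(t+d)\omega_\pm$. If the supports are small, integration by parts in $\omega$ therefore shows that $U_\pm$ and all its derivatives are $O(\lambda^{-\infty})$ on $\overline\Omega\times J$, outside a prescribed thin tube around this line. By Step 1, the two tubes meet $\Gamma\times J$ only near $(0,-d)$.

We choose

$$B_-=b_-(\omega)\zeta_0(z),\qquad B_+=\sum_{j=0}^3\lambda^{-j}B_{+,j}.$$

Here $b_-,\zeta_0\ge0$ have small supports, $b_-(\omega_-)>0$, and $\zeta_0=1$ near $0$. Near $(0,-d)$, the stationary phase theorem with parameters [8, Thm. 7.7.6] gives expansions

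$$\partial_{\mathbf n}U_\pm\sim e^{i\lambda(\psi_\pm-t)}\sum_{j\ge0}\lambda^{-j}c_{\pm,j}(x,t)\quad\text{on }\Gamma\times J,$$

which may be differentiated. Write $D_\pm:=|\det D_\omega^2S_\pm(x,\omega^\pm(x))|$. By (3.2),

$$c_{-,0}=2\pi i\,\partial_{\mathbf n}\psi_-\,D_-^{-1/2}B_-,\qquad c_{+,j}=2\pi i\,\partial_{\mathbf n}\psi_+\;i\,D_+^{-1/2}B_{+,j}+e_j.$$

The amplitudes are evaluated at $(\omega^\pm(x),\psi_\pm(x)-t)$. We have $e_0=0$, and $e_j$ is a linear expression in the $B_{+,k}$, $k<j$, and their derivatives at that point.

The map $(x,t)\mapsto(\omega^+(x),\psi_+(x)-t)$ is a local diffeomorphism on $\Gamma\times J$. We can thus solve $c_{+,j}+c_{-,j}=0$ successively for $B_{+,0},\dots,B_{+,3}$. Their supports are small when that of $B_-$ is small. The first equation yields

$$B_{+,0}=-i\,b(\omega)\zeta_0(z),\qquad b(\omega^+(x)):=(D_+/D_-)^{1/2}\,b_-(\omega^-(x))\ge0\quad(x\in\Gamma).\tag{3.3}$$

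Now $\partial_{\mathbf n}(U_-+U_+)=O(\lambda^{-1})$ in $C^3(\Gamma\times J)$. Extend this function constantly along normals, and multiply it by a fixed smooth function that is supported in a collar, vanishes on $\Gamma$, and has normal derivative $1$. The result $U_0$ is $O(\lambda^{-1})$ in $C^3(\overline\Omega\times J)$ and has the same normal derivative as $U_-+U_+$.

**Step 3: the source.** Let $\zeta$ be smooth and nondecreasing, with $\zeta(t)=0$ for $t\le-5d/2$ and $\zeta(t)=1$ for $t\ge-7d/3$. The function

$$U^\lambda:=\zeta(t)\,(U_-+U_+-U_0)$$

satisfies the Neumann condition and has zero initial data.

For $-5d/2\le t\le-9d/4$, the wave $U_+$ is negligible on $\overline\Omega$. Stationary phase applies to $U_-$ with signature $2$, and the leading term is $2\pi i\lambda^{-1}D_-^{-1/2}B_-e^{i\lambda(\psi-t)}$. Consequently,

$$|U^\lambda|\le C\lambda^{-1}\quad\text{for }t\le-9d/4,\tag{3.4}$$

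and, for all $t\le d/4$,

$$\Box U^\lambda=e^{i\lambda(\psi-t)}(a+\lambda^{-1}a_1)+O_{C^1}(\lambda^{-1}),\qquad a:=4\pi\zeta'D_-^{-1/2}B_-(\omega^-,\psi-t)\ge0.\tag{3.5}$$

Both $a$ and $a_1$ are smooth, independent of $\lambda$, and compactly supported in $\Omega\times[-5d/2,-7d/3]$. In a neighborhood $\mathcal N$ of $(x_0,0)$, the wave $U_-$ is negligible, and (3.3) gives

$$U^\lambda=-i\int_{\mathbb S^2}b(\omega)\,e^{i\lambda(\omega\cdot(x-x_0)-t)}\,d\omega+O(\lambda^{-1}).\tag{3.6}$$

**Step 4: superposition.** For a real Schwartz function $g$, put

$$\widetilde w:=\frac1\pi\operatorname{Re}\int_1^\infty\widehat g(\lambda)\,U^\lambda\,d\lambda.$$

Recall that $g(z)=\frac1\pi\operatorname{Re}\int_0^\infty\widehat g\,e^{i\lambda z}d\lambda$, and that $\mathcal Hg$ is obtained by inserting the factor $-i$. Since $\int_0^\infty|\widehat g|(1+\lambda)^{-1}d\lambda\lesssim\|g\|_2$, both asserted estimates for $\widetilde w$ follow from (3.4) and (3.6).

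The functions $\int_0^1\widehat g\,e^{i\lambda z}d\lambda$ and $\int_1^\infty\lambda^{-1}\widehat g\,e^{i\lambda z}d\lambda$ are bounded in $H^1(\mathbb R)$ by $C\|g\|_2$. Using (3.5) and integrating first in time, we obtain

$$\|\Box\widetilde w-a\,g(\psi-t)\|_{L^2(-3d,d/4;V)}\lesssim\|g\|_2.$$

By (2.1), $|w-\widetilde w|\lesssim\|g\|_2$ for $t\le d/4$. This proves the theorem for Schwartz functions. The general case follows by density, since $w$ and the integral in (3.1) depend continuously in $L^2(Q)$ on $g\in L^2(\mathbb R)$. ∎

### 3.2 Loss of separation

**Theorem 3.2.** *Assume (A1)–(A4), let $h>0$ on $(r_-,r_+)$, and fix $u_2\in L^\infty(0,T;H)$. Let $x_0$ and $t_1$ be as in Theorem 3.1.*

*(i) If $\ell_+<\infty$, then for every $D\in(0,1)$ there is a nonnegative $u_1\in L^\infty(Q)$, compactly supported in $Q_{t_1}$, such that*

$$\{t\in(t_1,T):\varphi(x_0,t)=r_+\}$$

*has Hausdorff dimension at least $D$. The same holds for $r_-$ if $\ell_-<\infty$.*

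*(ii) If both $\ell_\pm$ are finite, then there is a nonnegative $u_1\in L^\infty(Q)$, compactly supported in $Q_{t_1}$, for which $\varphi(x_0,\cdot)$ attains both $r_-$ and $r_+$.*

*Proof.* **Step 1: the profile.** We need a nonnegative $g_0\in L^2(\mathbb R)\cap L^\infty(\mathbb R)$, a compact set $K\subset[0,1]$, and $\varrho\in(0,1/2]$ such that

$$-\mathcal Hg_0(z)\ge c\ln\frac1{\operatorname{dist}(z,K)}\quad\text{for a.e. }z\text{ with }\operatorname{dist}(z,K)\le\varrho.\tag{3.7}$$

For $g_0=\mathbf 1_{(0,1)}$, we have $\mathcal Hg_0(z)=\pi^{-1}\ln|z/(z-1)|$. Thus (3.7) holds with $K=\{0\}$. It also holds with $K=\{1\}$ and $+\mathcal Hg_0$ on the left. We use this profile for (ii).

For (i), take a self-similar Cantor set $K$ of dimension $D$. Its natural probability measure $m$ satisfies $m([z-s,z+s])\ge cs^D$ for $z\in K$ and $0<s\le1$. Fix $\max\{D,1/2\}<\gamma<1$, and define, with the principal branch,

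$$\Psi(z):=1+\int_K(s-z)^{-\gamma}\,dm(s),\qquad\operatorname{Im}z>0.$$

All terms lie in the sector $0\le\arg\le\gamma\pi$, whose opening is less than $\pi$. Hence $|\Psi(z)|\asymp1+\int_K|s-z|^{-\gamma}dm(s)$.

In particular, $|\log\Psi|^2\lesssim|\Psi|$, which has uniformly bounded integrals over horizontal segments of fixed length. Also, $|\log\Psi(z)|\lesssim|z|^{-\gamma}$ at infinity. So $\log\Psi$ belongs to the Hardy space $H^2$ of the upper half-plane, and the boundary function $g_0:=\arg\Psi\in[0,\pi]$ satisfies $-\mathcal Hg_0=\ln|\Psi|$. Since $|\Psi(z)|\ge c\operatorname{dist}(z,K)^{D-\gamma}$ near $K$, (3.7) follows. The profile $g_0(1-\cdot)$ gives the opposite sign, with the set $1-K$.

**Step 2: a thin and strong pulse.** For small $\varepsilon>0$, let

$$M:=\varepsilon^{-9/4},\qquad g:=Mg_0(\cdot/\varepsilon),\qquad f:=a\,g\big(\psi-(t-t_0)/\sqrt\alpha\big)\ge0.$$

Then $f$ is bounded, and $\|f\|_{L^2(Q)}\lesssim\|g\|_2\lesssim\varepsilon^{-7/4}$. Let $(\mu,\varphi,\sigma)$ solve the state system with $h$ replaced by $1$ and with controls $(f,u_2)$. In Lemma 2.2, we have

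$$E^{5/4}\lesssim\varepsilon^{-35/16}=\varepsilon^{1/16}M.$$

By Theorem 3.1, $G$ is therefore bounded in $Q_{t_1}$, and a.e. in $\mathcal N$

$$G=-M\int_{\mathbb S^2}b(\omega)\,\mathcal Hg_0\Big(\frac{\omega\cdot(x-x_0)-(t-t_0)/\sqrt\alpha}\varepsilon\Big)d\omega+O(\varepsilon^{1/16}M).\tag{3.8}$$

Comparison with constants in (2.2) shows that $\varphi$ maps $\overline{Q_{t_1}}$ into a compact subset of $(r_-,r_+)$. Hence $u_1:=f/h(\varphi)$, extended by zero for $t>t_1$, is bounded and nonnegative. By uniqueness, $(\mu,\varphi,\sigma)$ is the solution of the original system with controls $(u_1,u_2)$.

**Step 3: a barrier.** Assume (3.7). For $z_*\in K$, set

$$t_*:=t_0-\sqrt\alpha\,\varepsilon z_*,\qquad q(x,t):=\frac{|x-x_0|^2+t_*-t}{\varepsilon^2}\quad(t\le t_*),\qquad q_0:=\frac{\varrho^2}4.$$

All smallness conditions on $\varepsilon$ below are uniform in $z_*$. For small $\varepsilon$, we have $t_*>t_1$, and $\{q\le q_0\}$ is a compact subset of $\mathcal N$. On this set, the argument of $\mathcal Hg_0$ in (3.8) differs from $z_*$ by at most $2\sqrt q\le\min\{\varrho,q^{1/4}\}$. Consequently,

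$$G\ge cM\ln(1/q)\quad\text{a.e. in }\{q\le q_0\}.$$

Let $v:=r_+-\varphi$ and $\overline v:=(r_+-r_-)q/q_0$. Wherever $v>\overline v$, we have $q<q_0$. There we also have $F_1'(\varphi)\le C\ln(1/q)$, because $F_1'$ is monotone and $\ell_+<\infty$. Thus, a.e. in $\{v>\overline v\}$,

$$(\tau\partial_t-\Delta)(v-\overline v)=F_1'(\varphi)-G+\frac{(r_+-r_-)(\tau+6)}{q_0\,\varepsilon^2}\le(C-cM)\ln\frac1q+\frac C{\varepsilon^2}.$$

The right-hand side is negative for small $\varepsilon$, since $M\varepsilon^2\to\infty$. We test by $(v-\overline v)_+$, which vanishes near $\Gamma$ and near $t=0$, and find that $v\le\overline v$ in $Q_{t_*}$. By continuity, $\varphi(x_0,t_*)=r_+$.

The contact times therefore contain $t_0-\sqrt\alpha\,\varepsilon K$. If (3.7) holds with $+\mathcal Hg_0$ and $\ell_-<\infty$, the same argument applies to $v:=\varphi-r_-$. This proves (i) and (ii). ∎

## 4 The case of superlogarithmic potentials

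We now show that, in a ball, bounded sources produce nothing worse than a logarithmic singularity. We write $J_\nu$ and $H_\nu$ for the Bessel and Hankel functions of the first kind, $j_l(z)=\sqrt{\pi/(2z)}\,J_{l+1/2}(z)$, and $P_l$ for the Legendre polynomials. The classical identities quoted below can be found in [14, Chs. 10 and 14].

### 4.1 The phase shift at the boundary

**Lemma 4.1.** *Fix $c_0>0$. Let $\nu=\lambda\cos\beta$, where $\lambda\ge1$, $0<\beta<\pi/2$ and $\lambda\beta^3\ge c_0$. Then $\widetilde H:=H_\nu'(\lambda)-H_\nu(\lambda)/(2\lambda)$ satisfies $|\widetilde H|^2\asymp\beta/\lambda$. It has a smooth argument*

$$\Theta=\Phi+\Theta_1,\qquad\Phi:=\lambda(\sin\beta-\beta\cos\beta),$$

*and, in the variables $(\lambda,\beta)$, we have $|(\lambda\partial_\lambda)^j(\beta\partial_\beta)^k\Theta_1|\le C_{jk}$ for $j+k\ge1$.*

*Proof.* In Sommerfeld's integral $H_\nu(\lambda)=\frac1{\pi i}\int_{-\infty}^{\infty+\pi i}e^{\lambda\sinh z-\nu z}dz$, we put $z=i\beta+u$. This gives

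$$e^{-i\Phi}H_\nu(\lambda)=\frac1{\pi i}\int e^{\lambda g}\,du,\qquad g:=\cos\beta\,(\sinh u-u)+i\sin\beta\,(\cosh u-1).$$

We use the contour $z=x+iy$, $x\in\mathbb R$, where $y$ is the point of $[0,\pi]$ nearest to $\beta+x$. On it,

$$\operatorname{Re}g=(\sinh x-x)\cos y+x(\cos y-\cos\beta)\le-c\,p(x),\qquad p(x):=\beta x^2+|\sinh x-x|.$$

To see this, we distinguish three cases.

* For $x<0$, both terms are nonpositive. The second is at most $-c\beta x^2$ if $x\ge-\beta$, and the first equals $-|\sinh x-x|$ if $x<-\beta$.
* For $0<x\le\pi-\beta$, the second term is $-2x\sin(\beta+x/2)\sin(x/2)\le-cx^2(\beta+x)$. The first is positive only if $y<\pi/2$. It is then at most $x^3/5$, while the second has modulus at least $4x^3/\pi^2$.
* For $x>\pi-\beta$, we have $\operatorname{Re}g\le-\sinh x$.

By Cauchy's theorem, the $u$-contour may be kept fixed under small changes of $\beta$. Since $|u|\le\sqrt2|x|$, we have $|(\beta\partial_\beta)^kg|\lesssim p(x)$. So every derivative $(\lambda\partial_\lambda)^j(\beta\partial_\beta)^k$, $j,k\ge0$, of $e^{-i\Phi}H_\nu(\lambda)$ is bounded by

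$$C\int_{\mathbb R}e^{-c\lambda p(x)}dx\lesssim(\lambda\beta)^{-1/2}.$$

The integral for $H_\nu'$ contains the additional factor $\sinh(i\beta+u)$. This factor and its $\beta\partial_\beta$-derivatives are $O(\beta+|\sinh x|)$. The same derivatives of $e^{-i\Phi}\widetilde H$ are therefore bounded by

$$C\beta(\lambda\beta)^{-1/2}+C(\lambda\beta)^{-1}\lesssim(\beta/\lambda)^{1/2}.$$

Finally, the Wronskian identity $\operatorname{Im}(\overline{H_\nu}\,\widetilde H)=2/(\pi\lambda)$ gives $|\widetilde H|\gtrsim(\beta/\lambda)^{1/2}$. The bounds for $\Theta_1=\operatorname{Im}\log(e^{-i\Phi}\widetilde H)$ follow. ∎

At fixed $\nu$, the derivative in $\lambda$ equals $(\lambda\beta^2)^{-1}(\beta^2\,\lambda\partial_\lambda+\beta\cot\beta\;\beta\partial_\beta)$ in the variables of the lemma. Bessel's equation and Lemma 4.1 thus give, at fixed $\nu$,

$$\partial_\lambda\Theta=\frac2{\pi\lambda|\widetilde H|^2}\Big(1-\frac{\nu^2-1/4}{\lambda^2}\Big)\asymp\beta,\qquad|\partial_\lambda^k\Theta|\le C_k\,\beta(\lambda\beta^2)^{1-k}\quad(k\ge1).\tag{4.1}$$

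### 4.2 An endpoint estimate for the wave equation

**Theorem 4.2.** *Let $\Omega$ be a ball. There is a constant $K_1$, depending only on $\Omega$, $T$ and $\alpha$, such that*

$$\|\mathcal Wf(t)\|_{L^p(\Omega)}\le K_1\,p\,\|f\|_{L^\infty(Q)}$$

*for all $f\in L^\infty(Q)$, $t\in[0,T]$ and $2\le p<\infty$.*

The linear growth in $p$ is optimal, by Theorem 3.1 with $g=\mathbf 1_{(0,1)}$.

*Proof.* By scaling, let $\Omega$ be the unit ball and $\alpha=1$. Let $e_j$ be real orthonormal eigenfunctions of the Neumann Laplacian $A=-\Delta$, with eigenvalues $\lambda_j^2$. For real $\varrho\in C_c^\infty(1/2,2)$ and large $\Lambda$, put

$$k(t,x,y):=\sum_j\varrho(\lambda_j/\Lambda)\,\lambda_j^{-1}e^{-it\lambda_j}e_j(x)e_j(y).$$

In Steps 1–6 we prove that, uniformly in $\Lambda$ and $x\ne0$,

$$\int_0^T\!\!\int_\Omega|k(t,x,y)|\,dy\,dt\lesssim1+(\Lambda|x|)^{-1/2}.\tag{4.2}$$

**Step 1: expansion into reflected waves.** Write $x=r_0\omega_0$ and $y=r\omega$ with $\omega_0,\omega\in\mathbb S^2$, and let $\nu:=l+\frac12$. The nonconstant eigenfunctions are products of $j_l(\lambda r)$, where $j_l'(\lambda)=0$, with spherical harmonics of degree $l$. The projection onto these harmonics has the kernel $Z_l:=\frac\nu{2\pi}P_l(\omega\cdot\omega_0)$.

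For eigenfrequencies $\lambda\in[\Lambda/2,2\Lambda]$, we claim that

$$s:=\nu/\lambda\in S:=\big[1/(4\Lambda),\,1-c_1\Lambda^{-2/3}\big]$$

with some $c_1>0$. Only the case $\nu\ge\lambda/2$ needs an argument. With $\epsilon:=\nu^{-2/3}$, Poincaré's inequality on $(1-2\epsilon,1)$ gives

$$\int_0^1u^2r^2dr\lesssim\epsilon^2\int_0^1u'^2r^2dr+\int_0^{1-\epsilon}u^2r^2dr\lesssim\nu^{-4/3}\int_0^1\big(u'^2+l(l+1)(r^{-2}-1)u^2\big)r^2dr.$$

For $u=j_l(\lambda r)$, this says that $\lambda^2-l(l+1)\gtrsim\nu^{4/3}$, and the claim follows.

On $S$, define

$$\theta(s):=\sqrt{1-s},\qquad\delta(s):=\tfrac14\min\{s,\theta\Lambda^{-1/2}\}.$$

Since $\Lambda\theta^3\gtrsim1$, we have

$$\delta/\theta^2\lesssim\min\{\theta^{1/2},\Lambda^{-1/6}\},\qquad(\theta/\Lambda)^{1/2}\lesssim\theta^2.\tag{4.3}$$

So $s$, $\theta$ and $\delta$ change only by bounded factors over a distance $\delta$. We can therefore cover $S$ by intervals $I=[s_I-\delta_I,s_I+\delta_I]$ of bounded overlap, with $s_I\in S$ and $\delta_I:=\delta(s_I)$, and choose $\zeta_I\in C_c^\infty(I)$ with $\sum_I\zeta_I=1$ on $S$ and $|\zeta_I^{(k)}|\le C_k\delta_I^{-k}$. On the sector

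$$D_I:=\{(\lambda,\nu)\in\mathbb R^2:\Lambda/2\le\lambda\le2\Lambda,\ \nu/\lambda\in I\},$$

Lemma 4.1 applies with $\beta\asymp\theta_I:=\theta(s_I)$.

The eigenvalue condition reads $\Theta\in\frac\pi2+\pi\mathbb Z$. At an eigenfrequency, Lommel's integral, the Wronskian and (4.1) give

$$\int_0^1j_l(\lambda r)^2r^2dr=\frac12j_l(\lambda)^2\Big(1-\frac{l(l+1)}{\lambda^2}\Big)=\frac{\partial_\lambda\Theta}{2\lambda^2}.$$

By Poisson's formula, the sum of the Dirac masses at the points of $\frac\pi2+\pi\mathbb Z$ is $\frac1\pi\sum_N(-1)^Ne^{2iN\Theta}$. We thus obtain the exact representation

$$k=(rr_0)^{-1/2}\sum_I\sum_{N\in\mathbb Z}(-1)^N\,\mathcal K_I\big[J_\nu(\lambda r)J_\nu(\lambda r_0)e^{2iN\Theta}\big],\tag{4.4}$$

where

$$\mathcal K_I[m](t,\omega):=\sum_{l\ge0}Z_l\int e^{-it\lambda}\varrho(\lambda/\Lambda)\,\zeta_I(\nu/\lambda)\,m(\lambda,\nu)\,d\lambda.$$

**Step 2: an algebra of multipliers.** Let $\|m\|_I$ be the infimum of the total variations of the measures on $\mathbb R^2$ whose Fourier transform equals $m$ on $D_I$. This is a Banach algebra norm, and exponentials of purely imaginary affine functions have norm one. In the linear coordinates

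$$X:=\lambda/\Lambda,\qquad Y:=(\nu-s_I\lambda)/(\Lambda\delta_I),$$

we have $s=s_I+\delta_IY/X$, and $D_I$ becomes the fixed trapezoid $\{\frac12\le X\le2,\ |Y|\le X\}$. Linear changes of variables preserve total variation, and functions in $H^2(\mathbb R^2)$ have integrable Fourier transforms. By Sobolev extension,

$$\|m\|_I\lesssim\|m\|_{C^2_{X,Y}}.\tag{4.5}$$

We claim that

$$\|\mathcal K_I[m]\|_{L^1(\mathbb R\times\mathbb S^2)}\lesssim L^{1/2}\|m\|_I,\qquad L:=\Lambda s_I.\tag{4.6}$$

The product $\varrho\,\zeta_I\,m$ is, on all of $\mathbb R^2$, a superposition of exponentials $e^{i(a\lambda+b\nu)}$ of total mass $\lesssim\|m\|_I$. It is unchanged by the factor $\widetilde\varrho(\lambda/\Lambda)\widetilde\varrho(\nu/L)$, where $\widetilde\varrho\in C_c^\infty(0,\infty)$ equals $1$ on $[1/4,4]$. For each exponential, the $\lambda$-integral is bounded in $L^1(dt)$. It thus suffices to show that, uniformly in $b\in\mathbb R$,

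$$\Big\|\sum_l\nu\,\widetilde\varrho(\nu/L)\,e^{ib\nu}P_l\Big\|_{L^1(-1,1)}\lesssim L^{1/2}.\tag{4.7}$$

For $|\phi|\le\pi$, let $q(\phi)\in L^1(-1,1)$ be the function $u\mapsto(\cos\phi-u)^{-1/2}\mathbf 1_{u<\cos\phi}$. As $q(\pm\pi)=0$, the rule $q(\phi+2\pi)=-q(\phi)$ extends $q$ to a bounded $\frac12$-Hölder map from $\mathbb R$ to $L^1(-1,1)$. The Mehler–Dirichlet formula

$$P_l=\frac1{\pi\sqrt2}\int_{-\pi}^\pi e^{i\nu\phi}q(\phi)\,d\phi$$

identifies its Fourier coefficients. Let $\kappa$ be the Schwartz function with $\widehat\kappa(\xi)=\xi\widetilde\varrho(\xi)$. Since $\int\kappa=0$, the sum in (4.7) equals

$$\sqrt2\,L\int_{\mathbb R}\kappa(\phi)\big(q(\phi/L-b)-q(-b)\big)\,d\phi.$$

Hölder continuity gives (4.7), and hence (4.6).

**Step 3: the reflection factor.** For any fixed $C_1$, we show that

$$\|e^{2iN\Theta}\|_I\lesssim\theta_I^{-1/2}\quad\text{if }|N|\theta_I\le C_1.\tag{4.8}$$

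We have $\Phi=\lambda\Phi_0(s)$ with $\Phi_0''=(1-s^2)^{-1/2}\lesssim\theta_I^{-1}$. Subtract $\lambda\Phi_0(s_I)+\Phi_0'(s_I)(\nu-s_I\lambda)$, which is linear in $(\lambda,\nu)$. The remainder has $C^2_{X,Y}$-norm $\lesssim\Lambda\delta_I^2/\theta_I\le\theta_I$. Hence $\|e^{2iN\Phi}\|_I\lesssim1$ by (4.5).

Lemma 4.1 and (4.3) give $|\partial_X^j\partial_Y^k\Theta_1|\lesssim\theta_I^{k/2}$ for $j+k=2$. Use a smooth partition of unity in $X$ with $O(\theta_I^{-1/2})$ pieces of length $\asymp\theta_I^{1/2}$. In the variables $(\theta_I^{-1/2}X,Y)$, each piece is a trapezoid of unit size, on which all second derivatives of $N\Theta_1$ are bounded. After an affine function is subtracted from the phase, the argument for (4.5) bounds each piece by a constant. Thus $\|e^{2iN\Theta_1}\|_I\lesssim\theta_I^{-1/2}$, which proves (4.8).

**Step 4: the Bessel factors.** For $0<r\le1$ and $\eta\ge2\delta_I$, we claim that

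$$\|J_\nu(\lambda r)\|_I\lesssim\big|\{\phi\in[-\pi,\pi]:|r\cos\phi-s_I|\le\eta\}\big|+\frac1{\Lambda(\eta+(s_I-r)_+)}.\tag{4.9}$$

We use Schläfli's formula

$$J_\nu(\lambda r)=\frac1{2\pi}\int_{-\pi}^\pi e^{i(\lambda r\sin\phi-\nu\phi)}d\phi-\frac{\sin\nu\pi}\pi\int_0^\infty e^{-\lambda r\sinh v-\nu v}dv.$$

By (4.5), the last integrand has norm $\lesssim e^{-c\Lambda s_Iv}$. Since $\|\sin\nu\pi\|_I\le1$, the second term has norm $\lesssim(\Lambda(r+s_I))^{-1}$ once the factor $e^{-c\Lambda rv}$ is also kept. If $\eta\le r+s_I$, this is bounded by the last term of (4.9). Otherwise the set in (4.9) is all of $[-\pi,\pi]$, and we use $\Lambda s_I\ge1/4$.

The first integrand has norm one. With $u(\phi):=r\cos\phi-s_I$, the set $\{|u|\le\eta\}$ therefore contributes at most its measure. The complement consists of boundedly many intervals on which $u$ is monotone and $|u|\ge\max\{\eta,(s_I-r)_+\}$. There the derivative of the phase is $\Lambda(Xu-\delta_IY)$. By (4.5), its reciprocal has norm $\lesssim(\Lambda|u|)^{-1}$, and the $\phi$-derivative of the reciprocal has norm $\lesssim|u'|/(\Lambda u^2)$. One integration by parts yields (4.9).

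**Step 5: the terms with $|N|\theta_I\le C_1$.** We first apply (4.9) with $\eta=(\theta_I/\Lambda)^{1/2}$. The integral of its first term against $r\,dr$ is the area of the strip $\{|z_1-s_I|\le\eta\}$ in the unit disk. By (4.3), this area is $\lesssim\eta\theta_I$. Hence

$$\int_0^1\|J_\nu(\lambda r)\|_I\,r^{3/2}dr\lesssim\eta\theta_I+\frac{\theta_I^2}{\Lambda\eta}+\frac{\ln\Lambda}\Lambda\lesssim\frac{\theta_I^{3/2}}{\Lambda^{1/2}}\ln\frac2{\theta_I}.$$

In the last inequality we used $\ln\Lambda=\ln(\Lambda\theta_I^3)+3\ln(1/\theta_I)$ and $\Lambda\theta_I^3\gtrsim1$.

There are $O(\theta_I^{-1})$ values of $N$ to consider. By (4.6) and (4.8), their total contribution to the left-hand side of (4.2) is at most

$$C\sum_I\Big(\frac{s_I}{r_0}\Big)^{1/2}\ln\frac2{\theta_I}\;\|J_\nu(\lambda r_0)\|_I.\tag{4.10}$$

We now apply (4.9) at $r_0$, with $\eta_I:=\eta(s_I)$ and

$$\eta(s):=\tfrac12\min\{s,(\theta/\Lambda)^{1/2}\},\qquad\text{so that}\quad2\delta\le\eta\le2\theta^{-1/2}\delta.$$

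The set $E_I:=\{\phi:|r_0\cos\phi-s_I|\le\eta_I\}$ is empty unless $s_I\le2r_0$. Consider the intervals with $\theta_I\in(\vartheta/2,\vartheta]$, where $\vartheta\le1$ is dyadic. By (4.3), their sets $E_I$ lie in $\{|\phi|\lesssim\vartheta\}$. Those containing a given $\phi$ have comparable $s_I$, so their number is $\lesssim\eta_I/\delta_I\lesssim\vartheta^{-1/2}$. The measures $|E_I|$ therefore contribute to (4.10) at most

$$C\sum_\vartheta\vartheta^{1/2}\ln(2/\vartheta)\lesssim1.$$

For the last term of (4.9), we compare the sum over $I$ with an integral against $ds/\delta(s)$. We have $(\Lambda\delta\eta)^{-1}\lesssim\theta^{-3/2}+(\Lambda s^2)^{-1}$. The intervals with $s_I\le2r_0$ thus contribute at most

$$C\int_{c/\Lambda}^1\Big(\theta^{-3/2}+\frac1{\Lambda s^2}\Big)\ln\frac2\theta\,ds\lesssim1.$$

Those with $s_I>2r_0$ contribute at most

$$\frac C{\Lambda r_0^{1/2}}\int_{c/\Lambda}^1s^{-1/2}\Big(\frac1s+\frac{\Lambda^{1/2}}\theta\Big)\ln\frac2\theta\,ds\lesssim(\Lambda r_0)^{-1/2}.$$

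So (4.10) obeys the bound in (4.2).

**Step 6: the terms with $|N|\theta_I>C_1$.** These waves arrive after time $T$. We have

$$(rr_0)^{-1/2}J_\nu(\lambda r)J_\nu(\lambda r_0)=\frac{2\lambda}\pi\,j_l(\lambda r)j_l(\lambda r_0),\qquad j_l(z)=\frac1{2i^l}\int_{-1}^1e^{izu}P_l(u)\,du.$$

For each $l$, we must therefore bound integrals with amplitude $\lambda\varrho(\lambda/\Lambda)\zeta_I(\nu/\lambda)$ and phase $2N\Theta+a\lambda$, where $|a|\le T+2$.

By (4.1), we can fix $C_1=C_1(T)$ so that the derivative of the phase has modulus $\gtrsim|N|\theta_I$. Its $k$-th derivative is $O(|N|\theta_I\Lambda^{(1-k)/3})$, and the $k$-th derivative of the amplitude is $O(\Lambda^{1-k/6})$. After $n$ integrations by parts, each integral is at most

$$C_n\Lambda^2\big(|N|\theta_I\Lambda^{1/6}\big)^{-n}.$$

The numbers of indices $l$ and $I$, as well as $|Z_l|$ and $\theta_I^{-1}$, are all $O(\Lambda)$. For $n=40$, the sum of all these terms is thus bounded uniformly in $(t,x,y)$. This completes the proof of (4.2).

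**Step 7: conclusion.** Let $\|f\|_{L^\infty(Q)}\le1$ and $w_\Lambda:=\varrho(\sqrt A/\Lambda)\mathcal Wf$. We use Duhamel's formula and (4.2), for both $\varrho(\xi)$ and $\xi^2\varrho(\xi)$, to obtain

$$|w_\Lambda(x,t)|+\Lambda^{-2}|\Delta w_\Lambda(x,t)|\lesssim1+(\Lambda|x|)^{-1/2}.$$

On $\{|x|<1/\Lambda\}$, the weak maximum principle gives $|w_\Lambda|\le C(2-(\Lambda|x|)^{3/2})$. Hence $\|w_\Lambda(t)\|_\infty\lesssim1$. By (2.1), also $\|w_\Lambda(t)\|_2\lesssim\Lambda^{-1}$, so that $\|w_\Lambda(t)\|_p\lesssim\Lambda^{-2/p}$.

Finally, let $\varrho$ generate a dyadic partition of unity. The finitely many low modes of $\mathcal Wf$ are bounded, and $\sum_{j\ge0}2^{-2j/p}\lesssim p$. The theorem follows. ∎

### 4.3 Uniform separation

**Theorem 4.3.** *Assume (A1)–(A4), and let $\Omega$ be a ball. There is $c_*>0$, depending only on $\Omega$, $T$, $\alpha$ and $\|h\|_\infty$, with the following property. Let $R$ and $M$ be positive numbers with $M<c_*\min\{\ell_-,\ell_+\}$. Then there are $r_-<r_*<r^*<r_+$ such that*

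$$r_*\le\varphi\le r^*\quad\text{on }\overline Q$$

*for all controls with $u_1=u'+u''$,*

$$\|u''\|_{L^\infty(Q)}\le M,\qquad\|u'\|_{L^\infty(Q)\cap L^2(0,T;V)}+\|u_2\|_{L^\infty(0,T;H)}\le R.$$

*In particular, if $\ell_\pm>0$, then every $(u_1,u_2)\in C^0(\overline Q)\times L^\infty(0,T;H)$ has a separated state.*

*Proof.* All constants below are uniform over the stated controls. By Lemma 2.2, $h(\varphi)u'$ is bounded in $L^2(0,T;V)$. The same lemma and (2.1) then give

$$|G|\le C+|\mathcal W[h(\varphi)u'']|.$$

Put $k:=2eK_1(1+\|h\|_\infty)M$. Expanding the exponential and applying Theorem 4.2, we obtain $\int_Qe^{|G|/k}\le C$.

Let $\xi_n:=\min\{F_1'(\varphi)_+,n\}$, and test (2.2) by $v_n:=e^{\xi_n/(3k)}-1$. This is a nondecreasing Lipschitz function of $\varphi$. Its primitive vanishing at $0$ is nonnegative, and is bounded at $\varphi_0$ uniformly in $n$. Distinguishing the sets $\{G\le\xi_n/2\}$ and $\{G>\xi_n/2\}$, we find

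$$\int_Q\xi_nv_n\le C+\int_QGv_n\le C+\frac12\int_Q\xi_nv_n+\int_Q|G|\,e^{2|G|/(3k)}.$$

Letting $n\to\infty$ gives

$$\int_Q\exp\big(F_1'(\varphi)_+/(3k)\big)\le C.\tag{4.11}$$

By Lemma 2.2, the embedding $W\subset C^{0,1/2}(\overline\Omega)$ and (1.6),

$$|\varphi(x,t)-\varphi(x',t')|\le C\big(|x-x'|^{1/2}+|t-t'|^{1/4}\big).$$

If $s>0$ is small and $\max\varphi>r_+-s/2$, then $\varphi\ge r_+-s$ on a set of measure at least $cs^{10}$. By (4.11), this forces

$$F_1'(r_+-s)\le30k\ln(1/s)+C.\tag{4.12}$$

Set $c_*:=(60eK_1(1+\|h\|_\infty))^{-1}$, so that $30k<\ell_+$. By the definition of $\ell_+$, (4.12) fails for some small $s$ that does not depend on the control. Thus $\varphi\le r_+-s/2$. The lower bound is proved in the same way.

The last assertion follows by approximating $u_1$ uniformly by a smooth function $u'$. ∎

We can now answer (SP) in the ball.

**Corollary 4.4.** *Assume (A1)–(A4), let $\Omega$ be a ball, and let $h>0$ on $(r_-,r_+)$. The following statements are equivalent.*

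*(a) Every control in $L^\infty(Q)^2$ has a separated state.*

*(b) The states are uniformly separated on every bounded subset of $L^\infty(Q)^2$.*

*(c) $\ell_+=\ell_-=+\infty$.*

*Proof.* Theorem 4.3 with $u'=0$ shows that (c) implies (b). Clearly (b) implies (a), and (a) implies (c) by Theorem 3.2. ∎

## 5 Some remarks on optimal control

Following [3], consider the minimization of

$$\frac{b_1}2\int_Q|\varphi-\widehat\varphi_Q|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\widehat\varphi_\Omega|^2+\sum_{i=1}^2\int_Q\Big(\frac{b_3}2|u_i|^2+\kappa|u_i|\Big)$$

subject to (1.1)–(1.5) and the box constraints $\underline u_i\le u_i\le\widehat u_i$. Here $b_1,b_2,\kappa\ge0$, $b_3>0$, $\widehat\varphi_Q\in L^2(Q)$, $\widehat\varphi_\Omega\in V$, and the thresholds $\underline u_i\le\widehat u_i$ belong to $L^\infty(Q)$.

For regular potentials, that is, under (A2) with $r_\pm=\pm\infty$, the following facts are proved in [3, Sects. 3 and 5].

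1. An optimal control exists.
2. The control-to-state map is Fréchet differentiable from $L^\infty(Q)^2$ into
$$\big(W^{1,\infty}(0,T;H)\cap L^\infty(0,T;V)\big)\times\big(H^1(0,T;H)\cap L^2(0,T;W)\big)^2.$$
3. Let $(\overline u_1,\overline u_2)$ be locally optimal in $L^\infty(Q)^2$, with phase variable $\overline\varphi$ and adjoint state $(p,q,r)$ as defined in [3, Sect. 3.4]. Put $d_1:=-h(\overline\varphi)p$ and $d_2:=r$. Then there are $\lambda_i\in\partial\|\cdot\|_{L^1(Q)}(\overline u_i)$ such that
$$\overline u_i=\max\big\{\underline u_i,\min\{\widehat u_i,-b_3^{-1}(d_i+\kappa\lambda_i)\}\big\}\quad\text{a.e. in }Q.$$
For constant thresholds $\underline u_i<0<\widehat u_i$, the sets $\{\overline u_i=0\}$ and $\{|d_i|\le\kappa\}$ agree up to a null set.

**Theorem 5.1.** *Assume (A1)–(A4), let $\Omega$ be a ball, and let $\ell_+=\ell_-=\infty$. Then statements 1–3 hold for the singular potential $F$, with no further restriction on the controls.*

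*Proof.* Let $\mathcal B$ be any open ball in $L^\infty(Q)^2$ that contains the admissible set. By Theorem 4.3, all corresponding phase variables take values in one compact interval $[r_*,r^*]\subset(r_-,r_+)$, which we may assume to contain $0$. Choose $\zeta\in C_c^\infty(r_-,r_+)$ with $0\le\zeta\le1$ and $\zeta=1$ near this interval. Define $\widetilde F_1$ by

$$\widetilde F_1''=\zeta F_1''+1-\zeta,\qquad\widetilde F_1(0)=\widetilde F_1'(0)=0.$$

Then $\widetilde F_1+F_2$ is a regular potential that agrees with $F$ near $[r_*,r^*]$. By uniqueness [3, Thm. 2.2], the two potentials give the same states on $\mathcal B$, and hence the same linearized and adjoint systems. The quoted results apply. ∎

**Remark 5.2.** For $F_{\log}$, with $h>0$ on $(-1,1)$, uniform separation fails on large boxes in every smooth bounded domain, even among smooth controls. Indeed, mollify the control of Theorem 3.2. The resulting controls lie between $0$ and $\|u_1\|_{L^\infty(Q)}$ and converge in $L^2(Q)$. By Theorem 2.1, Lemma 2.2 and (1.6), their phase variables converge uniformly to one that attains a pure phase.

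**Remark 5.3.** The controls in Theorem 3.2 are large, as Theorem 4.3 requires for $F_{\log}$ in a ball, and we do not claim that they are optimal. The construction needs $\alpha>0$ and says nothing about the parabolic Cahn–Hilliard equation. For $h>0$ on $(r_-,r_+)$, the condition $\ell_+=\ell_-=\infty$ is necessary for separation under all bounded controls in every smooth bounded domain. We have proved its sufficiency only for balls.
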